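# On-Off Masks Can Beat the Coherence Barrier in Convex Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study noiseless blind deconvolution of a fixed pair of signals in $\mathbb R^n$ by nuclear norm minimization. With random $\pm1$ masks, the number of masks must be at least proportional to the coherence of the unmasked signal. With random $0/1$ masks, it is governed by a relative coherence of the two signals, which can be far smaller. Our lower and upper bounds agree within a factor $O(\log n)$ when the normalized power spectra are a constant apart in total variation. We give nonnegative pairs that all need order $n$ masks of the first kind, but need $O(\log^2 n)$, $(1+o(1))\sqrt n$ and $(1+o(1))n/2$ masks of the second kind.

**OCIS codes:** 100.1455, 100.3190.

## 1. Introduction

Recovering two signals from their convolution is a basic task in imaging and communication, and a single convolution does not determine them. Building on the lifting method of [1], Tang and Recht [2] proposed to modulate one signal by several known masks and to minimize a nuclear norm. Their theorem asks for order $\mu\log^3 n$ random sign masks, where the coherence $\mu$ is the peak-to-average ratio of the power spectrum of the unmasked signal. Bahmani and Romberg [3] allowed subsampling, and Li and Xia [4] allowed noise and general bounded masks of mean zero. Each of these guarantees requires $\mu$ times a polylogarithmic factor.

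Two features of photography fit this theory poorly. Intensities are nonnegative, so the zero frequency alone can make $\mu$ proportional to $n$. Also, a fluttered shutter [5], which is a motivating example in [2], can only pass or block light. This second point has been regarded as a technicality, since an extra unmasked exposure converts on-off masks into sign masks [3,4].

In this work, we show that the two kinds of masks have different thresholds. For sign masks, the theorem of [2] cannot be improved by more than logarithmic factors for any pair of signals. For on-off masks, a peak in the spectrum of the unmasked signal is harmless if the masked signal has a sufficiently higher peak at the same frequency. We measure this effect by a relative coherence $\nu\le\mu$. Order $\nu$ on-off masks are always necessary, and order $\nu\log n$ suffice when the two spectra are a constant apart in total variation. When both signals have a constant fraction of their energy in their means, we also locate the threshold with its leading constant, up to an additive term set by the other frequencies. The lower bounds concern the convex program, not identifiability. Other methods, such as that of [6] for filters with no spectral zeros, are not bound by them.

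A nonzero mean is known to help in compressed sensing of nonnegative or binary vectors [7,8]. There it works together with sign or box constraints, whereas our program has no such constraints. Our certificate is completed by the golfing scheme of Gross [9], with rejection of bad batches as in [9,10] and shrinking batches as in [11]. The new step is to start from a contraction, supplied by the mean of the masks, that maps the masked signal onto the spectral peaks of the other signal.

## 2. Problem Setup

Let $n\ge3$, and let $x,z\in\mathbb R^n$ be fixed unit vectors indexed by $\mathbb Z_n$. Given masks $b^1,\dots,b^m$ with $m\ge1$, we observe
$$y^i=x\circledast(b^i\odot z),\qquad i=1,\dots,m,$$
where $\circledast$ is circular convolution and $\odot$ is the entrywise product. The program of [2] is
$$\underset{M\in\mathbb R^{n\times n}}{\text{minimize}}\ \|M\|_*\quad\text{subject to}\quad \sum_l M_{j-l,\,l}\,b^i_l=y^i_j\ \text{ for all }i,j. \tag{1}$$
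We say that (1) *succeeds* if $xz^T$ is its unique minimizer. Adding masks preserves success. *Sign masks* have independent uniform entries in $\{\pm1\}$, and *on-off masks* have independent uniform entries in $\{0,1\}$.

Write $\hat v_k=\sum_l v_le^{-2\pi \mathrm{i}kl/n}$, and let $\operatorname{avg}$ denote the average over $k\in\mathbb Z_n$. The power spectra
$$P_k=|\hat x_k|^2,\qquad Q_k=|\hat z_k|^2$$
both have average one. The coherence of a vector $v\neq0$ is $\mu(v)=\max_k|\hat v_k|^2/\|v\|^2$, and $\mu=\mu(x)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\Pi_V$ is the orthogonal projection onto $V$, and $u=\mathbf 1/\sqrt n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Convex Blind Deconvolution with On-Off Masks

### 3.1. Which Pairs of Signals Need Few Masks?

Let $V$ be the span of the masks, and let $\zeta_l=z_le^{-2\pi \mathrm{i}kl/n}$. We will see that success forces $P_k\le n\|\Pi_V\zeta\|^2$. The span of $m$ sign masks captures about a fraction $m/n$ of the energy of $\zeta$, which suggests $m\gtrsim P_k$. The span of $m$ on-off masks also captures about a fraction $m/(m+1)$ of the energy along $u$, and that energy is $Q_k/n$. This motivates the following quantity.

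**Definition** The *relative coherence* $\nu$ of $x$ given $z$ is the smallest $t\ge1$ such that
$$P_k\le(1-1/t)\,Q_k+t\quad\text{for all }k. \tag{2}$$
We also set $\kappa=\operatorname{avg}\min(P_k,\nu)$ and $\bar\nu=\nu/\kappa$.

Solving for $t$ gives
$$\nu=\max_k\tfrac12\Big(P_k-Q_k+\sqrt{(P_k-Q_k)^2+4Q_k}\Big).$$
At $t=\nu$, equality holds in (2) for some $k$. A high peak $P_k$ contributes order $P_k$ if $Q_k\le P_k/2$, exactly $\sqrt{P_k}$ if $Q_k=P_k$, and at most $2$ if $Q_k\ge2P_k$. The number $\bar\nu$ is the coherence of $x$ after its power spectrum is capped at $\nu$.

**Lemma 3.1** *Let $\Delta=\frac12\operatorname{avg}|P_k-Q_k|$. Then $\nu\le\bar\nu\le\min(\mu,\ \nu^2,\ \nu/\Delta)$.*

*Proof.* Clearly $\kappa\le1$. Since $t=\mu$ satisfies (2), we have $\nu\le\mu$. Hence $\min(P_k,\nu)\ge P_k\nu/\mu$ and $\kappa\ge\nu/\mu$. By (2), $\min(P_k,\nu)\ge(P_k-(1-1/\nu)Q_k)_+$. The average of the right side is at least $1/\nu$ and at least $\Delta$. ∎

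### 3.2. Main Results

**Theorem 3.2** *The following hold for every fixed pair $x,z$.*

*(a) With $m\le c\mu$ sign masks, $xz^T$ is a minimizer of (1) with probability at most $Ce^{-c\mu}$.*

*(b) With $m\le c\nu$ on-off masks, $xz^T$ is a minimizer of (1) with probability at most $Ce^{-c\nu}$.*

*(c) For $\beta\ge1$, with $m\ge C\beta\,\bar\nu\log n$ on-off masks, (1) succeeds with probability at least $1-n^{-\beta}$.*

By Lemma 3.1, parts (b) and (c) agree within a factor $O(\log n)$ when $\Delta$ is bounded below. For arbitrary pairs, they show that polylogarithmically many on-off masks suffice if and only if $\nu$ is polylogarithmic. Since $\bar\nu\le\mu$, the order of (c) is smaller than that of the guarantees in [2–4] for every pair.

The second theorem treats a peak at frequency zero more precisely. Let
$$p=\langle x,u\rangle^2,\qquad q=\langle z,u\rangle^2,\qquad x^\circ=x-\langle x,u\rangle u.$$
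Thus $p$ and $q$ are the fractions of energy in the two means.

**Theorem 3.3** *Let $n\to\infty$ along pairs for which $p$ and $q$ stay in a compact subinterval of $(0,1)$. Let $m_*>0$ solve*
$$p=q\,\frac{m_*}{m_*+1}+(1-q)\,\frac{m_*}{n},$$
*and fix $\delta\in(0,1)$. With $m$ on-off masks, the probability that (1) succeeds tends to zero if $m\le(1-\delta)m_*$. It tends to one if*
$$m\ge(1+\delta)m_*+C\mu(x^\circ)\log n .$$

The transition is therefore sharp whenever $\mu(x^\circ)\log n=o(m_*)$. The upper bounds in both theorems also hold for sign masks together with one unmasked exposure, provided that exposure is kept as a constraint in (1).

## 4. Examples

In the first example, $x$ has independent entries from a fixed bounded, nonnegative, nonconstant distribution. Hoeffding's inequality and a union bound give $\mu(x^\circ)=O(\log n)$ with high probability. Since $\mu\ge pn$, order $n$ sign masks are necessary for every $z$. For on-off masks and $q$ bounded away from $0$ and $1$, Theorem 3.3 gives three regimes.

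| Means | Number of on-off masks |
|---|---|
| $q-p$ bounded below by a positive constant | $O(\log^2n)$ |
| $q=p$ | $(1+o(1))\sqrt{nq/(1-q)}$ |
| $p-q$ bounded below by a positive constant | $(1+o(1))\,n(p-q)/(1-q)$ |

For instance, before normalization let $x$ have uniform entries in $\{0,1\}$ and let $z$ have uniform entries in $[0,1]$. Then $p\to1/2$ and $q\to3/4$, so $O(\log^2n)$ masks suffice. If the roles of the two signals are exchanged, the threshold becomes $(1+o(1))n/2$. If $z$ is any rearrangement of the binary signal $x$, the threshold is $(1+o(1))\sqrt n$. For such signals, one should mask the one with the lower contrast.

The second example shows that $\bar\nu$ cannot be replaced by $\nu$ in Theorem 3.2(c). Let $x=z$ be the normalized indicator of a subgroup of $\mathbb Z_n$ of order $g$. Then $\nu=\sqrt g$ and $\bar\nu=g$. Every circulant matrix maps $x$ to a vector that is constant on the subgroup. The condition $Y^Tx=z$ in Lemma 5.1(a) below therefore requires the masks, restricted to the subgroup, to span the constant vector. By (4) below in dimension $g$, this has probability at most $2e^{-cg}$ when $m\le cg$.

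The logarithm in Theorem 3.2(c) cannot be removed either, by a coupon collector argument as in [10]. Suppose that $z$ has no zero entry and $m\le\frac12\log_2n$. With probability at least $1-e^{-\sqrt n}$, some coordinate is blocked by every mask. Setting that column of $xz^T$ to zero preserves feasibility and lowers the nuclear norm. Thus the dependence on $n$ in (c) is optimal for bounded $\bar\nu$. We do not claim that the logarithm must multiply $\bar\nu$ when $\bar\nu$ is large.

## 5. Proofs

### 5.1. Certificates

We reverse the rows of $M$ and, correspondingly, the entries of $x$. This changes neither nuclear norms nor power spectra. The constraints in (1) then say that $M-xz^T$ is orthogonal to
$$\mathcal Y=\Big\{\sum_i C_i\operatorname{diag}(b^i):\ C_i\text{ real circulant}\Big\}.$$
This space is closed under left multiplication by real circulant matrices.

**Lemma 5.1** *(a) If $xz^T$ minimizes (1), then some $Y\in\mathcal Y$ satisfies $\|Y\|\le1$, $Yz=x$ and $Y^Tx=z$. Moreover, for each $k$ and $\zeta_l=z_le^{-2\pi \mathrm{i}kl/n}$,*
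$$P_k\le n\|\Pi_V\zeta\|^2. \tag{3}$$

*(b) Suppose that $Y\in\mathcal Y$ satisfies $Yz=x$ and $Y^Tx=z$, and differs by rank at most one from a matrix of norm less than one. Then (1) succeeds.*

*Proof.* (a) Optimality means that $\mathcal Y$ contains a subgradient of the nuclear norm at $xz^T$. This gives $Y$. The unit vector $\phi_l=n^{-1/2}e^{2\pi \mathrm{i}kl/n}$ is an eigenvector of every circulant. Hence $\phi^*Y=\phi^*\operatorname{diag}(v)$ for some $v$ in the complex span of the masks, and $\|v\|=\sqrt n\,\|\phi^*Y\|\le\sqrt n$. Now $\hat x_k=\sqrt n\,\phi^*Yz=v^T\Pi_V\zeta$, which gives (3).

(b) By Weyl's inequality, the second singular value of $Y$ is less than one. Thus $1$ is its largest singular value and is simple, with singular vectors $x,z$. Every feasible $M$ satisfies $1=\langle Y,M\rangle\le\|M\|_*$. Expanding $M$ in its singular vectors shows that equality forces $M=xz^T$. ∎

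### 5.2. Proof of Theorem 3.2(a) and (b)

Write on-off masks as $b^i=(\mathbf 1+\sigma^i)/2$, where the $\sigma^i$ are sign masks. The matrix $A=[\mathbf 1,\sigma^1,\dots,\sigma^m]$ has independent isotropic subgaussian rows. By [12, Theorem 5.39], its singular values lie within $C\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$. In particular,
$$\mathbb P\{A^TA\succeq (n/2)I\}\ge1-2e^{-cn}\qquad\text{if }m\le cn. \tag{4}$$
Since $\nu\le\mu\le n$, we may work on this event.

For (a), choose $k$ with $P_k=\mu$. Then (3) implies $\sum_i|\langle\sigma^i,\zeta\rangle|^2\ge\mu/2$. The summands are independent and uniformly subexponential, with mean one. For $m\le c\mu$, Bernstein's inequality bounds the probability of this event by $2e^{-c\mu}$.

For (b), let $\tilde V=V+\mathbb Ru$, which is the column space of $A$, and let $\eta=\operatorname{dist}(u,V)^2$. We have
$$\eta=\frac1n\min\Big\{\Big\|\alpha_0\mathbf 1-\sum_{i\ge1}\alpha_i\sigma^i\Big\|^2:\ \sum_{i\ge0}\alpha_i=1\Big\}.$$
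Consequently,
$$\lambda_{\min}(A^TA/n)\le(m+1)\eta\le\lambda_{\max}(A^TA/n). \tag{5}$$
If $\eta>0$, let $h$ be the unit vector along $u-\Pi_Vu$. Then $\Pi_V=\Pi_{\tilde V}-hh^T$ and $h^Tu=\sqrt\eta$. Writing $\zeta=\gamma u+\zeta'$ with $\zeta'\perp u$, we obtain
$$\|\Pi_V\zeta\|^2=|\gamma|^2+\|\Pi_{\tilde V}\zeta'\|^2-|\gamma\sqrt\eta+h^T\zeta'|^2. \tag{6}$$
The last square is at least $\eta|\gamma|^2/2-\|\Pi_{\tilde V}\zeta'\|^2$, and $n|\gamma|^2=Q_k$. On the event in (4), relations (3), (5) and (6) therefore give
$$P_k\le\Big(1-\frac1{4(m+1)}\Big)Q_k+4\sum_i|\langle\sigma^i,\zeta'\rangle|^2 .$$
Choose $k$ with $P_k=(1-1/\nu)Q_k+\nu$. For $m\le c\nu$ we have $4(m+1)\le\nu$, so the sum must be at least $\nu/4$. As in (a), this has probability at most $2e^{-c\nu}$. ∎

### 5.3. Completing a Partial Certificate

Let $\mathcal C(v)$ be the circulant matrix with $\mathcal C(v)w=v\circledast w$. Its eigenvalues are $\hat v_k$. The standard basis vectors are $e_l$, so that $\mathcal C(v)e_0=v$.

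Set $\varepsilon=1/100$. Throughout this subsection we fix the following data:

- Numbers $L\ge2\log n$ and $1\le K\le n$.
- A real symmetric circulant $\Lambda$ whose eigenvalues satisfy $\lambda_k\ge1$, $\lambda_k^2\le2K$ and $\operatorname{avg}\lambda_k^2\le3$.
- A real vector $f$ with $0\le\hat f_k\le\lambda_k^2$ and $\operatorname{avg}\hat f_k=1$.
- An orthonormal basis $z_1,\dots,z_r$ of a subspace $Z$ of dimension $r\le2$.

These conditions imply $\|\Lambda e_0\|^2\le3$, $e_0^Tf=1$ and $\|\Lambda^{-1}f\|\le1$. We measure errors in the norm
$$[X]=\|\Lambda X\Lambda\|+\sqrt K\sum_{j=1}^r\|\mathcal C(Xz_j)\|.$$

Two independent on-off masks $b,b'$ give a vector $d=\sqrt2(b-b')$ whose entries are independent, with mean zero and variance one. A *batch of size $\ell$* consists of $\ell$ such vectors and uses $2\ell$ masks. It defines
$$G(v)=\frac1\ell\sum_{i=1}^\ell\mathcal C(d^i\odot v)^T\operatorname{diag}(d^i)\in\mathcal Y,\qquad N(v)=G(v)-e_0v^T.$$
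The expansion
$$\ell\, G(v)=\sum_i\sum_{j,l}d^i_jd^i_l\,v_j\,e_{l-j}e_l^T \tag{7}$$
shows that $\mathbb EN(v)=0$.

**Lemma 5.2** *Fix $v$, and let $\bar D$ be the diagonal matrix of the average of $\ell$ sign masks. Each of the following holds with probability at least $1-e^{-L}$:*
$$[N(v)]\le C\|v\|\big(\sqrt{KL/\ell}+KL/\ell\big),\qquad [\bar D]+\sqrt K\|\bar D\|\le C\sqrt{KL/\ell}.$$

*Proof.* By Markov's inequality, it suffices to prove these bounds for $(\mathbb E|\cdot|^L)^{1/L}$, which we call the moment. Taking a maximum of $n$ variables costs at most a factor $n^{1/L}\le2$ in the moment.

The $k$th Fourier coefficient of $N(v)z_j$ is the average over $i$ of the independent centered subexponential variables
$$\overline{(\widehat{d^i\odot v})_k}\,(\widehat{d^i\odot z_j})_k-\langle v,z_j\rangle.$$
Its moment is at most $C\|v\|(\sqrt{L/\ell}+L/\ell)$ by Bernstein's inequality. The entries of $\bar D$ and the Fourier coefficients of $\bar Dz_j$ are subgaussian, with moments at most $C\sqrt{L/\ell}$. It remains to bound the terms $\|\Lambda X\Lambda\|$.

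We use [13, Theorem 1.5]. For fixed $n\times n$ matrices $B_j$ and independent signs $\sigma_j$,
$$\mathbb P\Big\{\Big\|\sum_j\sigma_jB_j\Big\|\ge t\Big\}\le2ne^{-t^2/(2s^2)},\qquad s^2=\max\Big(\Big\|\sum_j B_jB_j^T\Big\|,\Big\|\sum_j B_j^TB_j\Big\|\Big).$$
Given circulants $A_i$, apply this to $B_{i,l}=\Lambda A_ie_le_l^T\Lambda$. The two variance matrices are
$$\|\Lambda e_0\|^2\,\Lambda\Big(\sum_iA_iA_i^T\Big)\Lambda\qquad\text{and}\qquad\Big(\sum_i\|\Lambda A_ie_0\|^2\Big)\Lambda^2.$$
Both have norm at most $6K\|\sum_iA_iA_i^T\|$. Hence the moment of $\|\sum_i\Lambda A_i\operatorname{diag}(\sigma^i)\Lambda\|$ is at most
$$C\sqrt{KL}\,\Big\|\sum_iA_iA_i^T\Big\|^{1/2}. \tag{8}$$
Taking $A_i=I$ handles $\bar D$. Each $d^i$ is a difference of two sign masks divided by $\sqrt2$, so (8) also holds with $d^i$ in place of $\sigma^i$.

After centering, the terms with $j=l$ in (7) sum to $e_0(v\odot\xi)^T$, where $\xi_l=\sum_i((d^i_l)^2-1)$ is a sum of $\ell$ independent signs. Their weighted norm is at most $\sqrt{6K}\|v\|\|\xi\|_\infty$, whose moment is at most $C\|v\|\sqrt{KL\ell}$.

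For the terms with $j\ne l$, we use decoupling [14, Theorem 8.11]. For independent centered variables $\omega_j$, an independent copy $\omega'$ and a convex function $F$,
$$\mathbb EF\Big(\sum_{j\ne l}\omega_j\omega_lB_{jl}\Big)\le\mathbb EF\Big(4\sum_{j,l}\omega'_j\omega_lB_{jl}\Big).$$
We may thus apply (8) conditionally, with $A_i=\mathcal C(d'^i\odot v)^T$ for an independent batch $d'$. Here
$$\Big\|\sum_iA_iA_i^T\Big\|=\max_k\sum_i|(\widehat{d'^i\odot v})_k|^2$$
has moment at most $C(\ell+L)\|v\|^2$. These terms therefore contribute at most $C\|v\|\sqrt{KL(\ell+L)}$. Dividing by $\ell$ finishes the proof. ∎

The next lemma lets us prescribe the action of a certificate on $Z$ exactly.

**Lemma 5.3** *Let $\Sigma$ be a symmetric circulant with $I\preceq\Sigma\preceq\Lambda$. Let $w_1,\dots,w_r$ satisfy $\langle w_j,z_i\rangle=\delta_{ij}$ and $\|\Sigma w_j\|\le\rho\le\sqrt K$. With probability at least $1-re^{-L}$, a batch of size $\lceil CKL\rceil$ satisfies $[N(w_j)]\le\varepsilon\rho$ for all $j$ and yields matrices $W_j\in\mathcal Y$ with*
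$$W_jz_i=\delta_{ij}e_0,\qquad\|\Lambda W_j\Sigma\|\le4\rho.$$
*The linear map $\Psi(X)=X-\sum_j\mathcal C(Xz_j)W_j$ preserves $\mathcal Y$, and*
$$\Psi(X)z_j=0,\qquad\|\Lambda\Psi(X)\Sigma\|\le4[X],\qquad W_j=e_0w_j^T+\Psi(N(w_j)). \tag{9}$$

*Proof.* The bound on $[N(w_j)]$ follows from Lemma 5.2. Consider the $r\times r$ block matrix with circulant blocks
$$\Gamma_{ji}=\mathcal C(G(w_j)z_i)=\delta_{ji}I+\mathcal C(N(w_j)z_i).$$
The block norms in each row of $\Gamma-I$ sum to at most $\varepsilon$. By the Neumann series, $\Gamma^{-1}$ has circulant blocks whose norms sum to at most $2$ in each row.

Put $W_j=\sum_i(\Gamma^{-1})_{ji}G(w_i)$. Then $W_j\in\mathcal Y$ and $W_jz_i=\delta_{ij}e_0$. Circulants commute and $\|\Lambda G(w_i)\Sigma\|\le(\sqrt3+\varepsilon)\rho$, so $\|\Lambda W_j\Sigma\|\le4\rho$. The first two claims in (9) follow, and $\Psi$ clearly preserves $\mathcal Y$.

Finally, $G(w_j)=\sum_i\Gamma_{ji}W_i$ gives $\Psi(G(w_j))=0$, while $\Psi(e_0w_j^T)=e_0w_j^T-W_j$. Subtracting gives the third claim. ∎

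We now correct the action of the transpose, again exactly.

**Lemma 5.4** *Fix $W_1,\dots,W_r$ as in Lemma 5.3, and fix $v\in Z^\perp$. With $CKL$ further masks, with probability at least $1-3e^{-L}$, there is a matrix $H=e_0v'^T+\Psi(X)\in\mathcal Y$ that vanishes on $Z$ and satisfies*
$$H^Tf=v,\qquad[X]\le\varepsilon\|v\|.$$

*Proof.* Assume $\|v\|=1$. Each batch defines a linear map $R:Z^\perp\to Z^\perp$ by $Rw=-\Psi(N(w))^Tf$. For $w\in Z^\perp$, the matrix
$$\Psi(G(w))=e_0w^T+\Psi(N(w))$$
lies in $\mathcal Y$ and vanishes on $Z$. Its transpose maps $f$ to $w-Rw$.

We will choose a sequence of batches, with maps $N_j,R_j$, so that $v_0=v$ and $v_{j+1}=R_jv_j$ satisfy
$$\sum_j\|v_j\|<\infty,\qquad\sum_j[N_j(v_j)]\le\varepsilon.$$
Then $v'=\sum_jv_j$ and $X=\sum_jN_j(v_j)$ prove the lemma by telescoping.

*One batch.* Let $w\in Z^\perp$ be a unit vector, and first take $\ell=1$. The random vector
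$$-Rw=N(w)^Tf-\sum_iW_i^T\mathcal C(N(w)z_i)^Tf$$
has mean zero. Its terms are controlled by $\|W_i^T\Lambda\|\le4\sqrt K$ and
$$\mathbb E\|N(w)^Tf\|^2\le\mathbb E\|G(w)^Tf\|^2\le2\operatorname{avg}\hat f_k^2\le4K,$$
$$\mathbb E\|\Lambda^{-1}\mathcal C(N(w)z_i)^Tf\|^2\le C\operatorname{avg}(\hat f_k^2/\lambda_k^2)\le C.$$
Thus $\mathbb E\|Rw\|^2\le CK$.

Each coordinate of $Rw$ is a polynomial of degree at most two in independent signs. For $t\ge2$, the $L^t$ norm of such a polynomial is at most $t-1$ times its $L^2$ norm [15, Theorem 9.21]. Minkowski's inequality then gives $\mathbb E\|Rw\|^t\le t!\,(C\sqrt K)^t$ for all integers $t\ge2$.

Bernstein's inequality in Hilbert space [16] states that independent centered vectors with $\sum_i\mathbb E\|\xi_i\|^t\le\frac12t!\,B^2D^{t-2}$ for all integers $t\ge2$ satisfy
$$\mathbb P\Big\{\Big\|\sum_i\xi_i\Big\|\ge s\Big\}\le2e^{-s^2/(2B^2+2Ds)}.$$
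For a batch of size $\ell$, we conclude that
$$\mathbb E\|Rw\|^2\le CK/\ell,\qquad\mathbb P\{\|Rw\|>1/4\}\le2e^{-c\ell/K}. \tag{10}$$

*Making the residual small.* Let $C_1,C_2$ be large constants, and put $J=\lceil C_2L\rceil$ and $t_j=\max(1,2^{-j}L)$. At step $j<J$, draw fresh batches of size $\lceil C_1Kt_j\rceil$ until one satisfies
$$\|Rv_j\|\le\|v_j\|/4,\qquad[N(v_j)]\le(\varepsilon/4)\,2^j\|v_j\|.$$
By (10), and by Lemma 5.2 with $3L$ in place of $L$, each draw is rejected with conditional probability at most $e^{-2t_j}$. The number $F_j$ of rejections therefore satisfies
$$\mathbb E[e^{t_jF_j}\mid\text{earlier steps}]\le\sum_{i\ge0}e^{-t_ji}<2.$$
By Markov's inequality, $\sum_jt_jF_j\le J+L$ with probability at least $1-e^{-L}$. Since $\sum_jt_j\le J+2L$, these steps then use at most $CKL$ masks. They give
$$\|v_J\|\le4^{-J},\qquad\sum_{j<J}[N_j(v_j)]\le\varepsilon/2.$$

*Removing the residual.* Take $J'=\lceil3L\rceil$ more batches of size $\lceil C_1K\rceil$. Let $B_i$ be the composition of the first $i$ of their maps $R$, with $B_0$ the identity on $Z^\perp$. Applying the first bound in (10) along an orthonormal basis gives $\mathbb E\|B_i\|_F^2\le ne^{-2i}$. Thus, with probability at least $1-2e^{-L}$,
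$$\|B_{J'}\|\le1/2,\qquad\sum_{i<J'}\|B_i\|\le2\sqrt n\,e^L.$$
For all steps $j\ge J$, reuse these batches cyclically. Then $\sum_{j\ge J}\|v_j\|\le4\sqrt n\,e^L4^{-J}$.

Every batch satisfies the deterministic bound $[N(w)]\le4n\|N(w)\|\le12n^{3/2}\|w\|$. Hence
$$\sum_{j\ge J}[N_j(v_j)]\le48n^2e^L4^{-J}\le\varepsilon/2$$
when $C_2$ is large enough. ∎

### 5.4. Proof of Theorem 3.2(c)

We first split $x$ into a part with a capped spectrum and a filtered copy of $z$. Put $\theta_k=\min(1,\nu/P_k)$, with $\theta_k=1$ if $P_k=0$. Define a real vector $a$, and a real circulant $T$ with eigenvalues $\tau_k$, by
$$\hat a_k=\theta_k\hat x_k,\qquad \tau_k=\begin{cases}(1-\theta_k)\hat x_k/\hat z_k,&P_k>\nu,\\0,&P_k\le\nu.\end{cases}$$
By (2), $\hat z_k\neq0$ in the first case, and there
$$|\tau_k|^2=(1-\theta_k)\frac{P_k-\nu}{Q_k}\le(1-\theta_k)(1-1/\nu).$$
Thus $x=Tz+a$, and $S=I-T^TT$ has eigenvalues $s_k\ge\max(\theta_k,1/\nu)$. Also $\langle a,x\rangle=\kappa$ and $\|a\|^2\le\kappa$. It follows that
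$$z^TSz=1-\|x-a\|^2\ge\kappa,\qquad\|z-T^Tx\|^2\le2-2\langle Tz,x\rangle=2\kappa. \tag{11}$$

We apply Section 5.3 with $L=(\beta+2)\log n$, $K=\bar\nu$, $r=1$, $z_1=z$ and
$$f=\mathcal C(a)^Tx/\kappa,\qquad\lambda_k^2=\hat f_k+1/s_k,\qquad\Sigma=S^{-1/2},\qquad w=w_1=\frac{Sz}{z^TSz},\qquad\rho=\kappa^{-1/2}.$$
To check the hypotheses, note that $\hat f_k=\min(P_k,\nu)/\kappa$ is at most $K$ and has average one. Moreover, $1/s_k\le\nu\le K$ and $\operatorname{avg}(1/s_k)\le\operatorname{avg}(1+P_k/\nu)\le2$. By (11), $\|\Sigma w\|\le\rho\le\sqrt K$. Since $|\hat a_k|^2/s_k\le\theta_kP_k\le\kappa\lambda_k^2$, we also have
$$\|\Sigma\,\mathcal C(a)\Lambda^{-1}\|\le\sqrt\kappa. \tag{12}$$

Obtain $W=W_1$ and $\Psi$ from Lemma 5.3. Twice the average of $\lceil CKL\rceil$ further masks gives a diagonal matrix $I+\bar D\in\mathcal Y$. This is where the mean of the masks enters. By Lemma 5.2, $[\bar D]+\sqrt K\|\bar D\|\le\varepsilon$ with probability at least $1-e^{-L}$. Set
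$$Y_0=T\big(I+\Psi(\bar D)\big)+\mathcal C(a)W.$$
Since $I+\Psi(\bar D)=(I+\bar D)-\mathcal C(\bar Dz)W$, we have $Y_0\in\mathcal Y$. Also $Y_0z=Tz+a=x$, so $v=(z-Y_0^Tx)/\kappa$ is orthogonal to $z$.

To bound $v$, use $\|\Lambda W\|\le4\rho$ and $\kappa\ge1/\nu$ to get
$$\|W^Tf\|\le4\rho,\qquad\|\Psi(\bar D)\|\le\frac{4\rho\varepsilon}{\sqrt K}=\frac{4\varepsilon}{\sqrt\nu}\le4\varepsilon\sqrt\kappa.$$
Together with (11), these give $\|v\|\le(\sqrt2+4\varepsilon+4)\rho\le6\rho$.

Take $H$ from Lemma 5.4 and put $Y=Y_0+\mathcal C(a)H\in\mathcal Y$. Then $Yz=x$ and $Y^Tx=Y_0^Tx+\kappa H^Tf=z$. By (9),
$$Y=T+E+a(w+v')^T,\qquad E=T\Psi(\bar D)+\mathcal C(a)\Psi\big(N(w)+X\big).$$
Equations (9) and (12) give
$$\|\Sigma E\Sigma\|\le4\varepsilon+4\sqrt\kappa\,(\varepsilon\rho+6\varepsilon\rho)=32\varepsilon.$$
Since $|\tau_k|\le1-s_k/2$, all unit vectors $\xi,\xi'$ satisfy
$$|\xi^T(T+E)\xi'|\le1-\big(\tfrac14-16\varepsilon\big)\big(\xi^TS\xi+\xi'^TS\xi'\big)<1.$$
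Thus $\|T+E\|<1$, and Lemma 5.1(b) applies. We have used at most $CKL$ masks, and the failure probability is at most $5e^{-L}\le n^{-\beta}$. ∎

### 5.5. Proof of Theorem 3.3

At frequency zero, (3) says that $\|\Pi_Vz\|^2\ge p$ is necessary. We first show that the strict inequality, with no quantitative margin, becomes sufficient after adding more masks.

**Lemma 5.5** *Let $V$ be the span of any fixed masks, and suppose that $\|\Pi_Vz\|^2>p$. After adding $C\mu(x^\circ)\log n$ independent on-off masks, (1) succeeds with probability at least $1-1/n$.*

*Proof.* Put $a=x^\circ$ and $\kappa_0=\|a\|^2=1-p>0$. Define
$$g=\frac{\Pi_Vz}{\|\Pi_Vz\|},\qquad\tau=\frac{\langle x,u\rangle}{\langle g,z\rangle},\qquad T=\tau ug^T.$$
Then $|\tau|<1$ and $x=Tz+a$. Moreover $T\in\mathcal Y$, because it is a multiple of $\mathbf 1\mathbf 1^T\operatorname{diag}(g)$.

Apply Section 5.3 with
$$L=3\log n,\quad K=\mu(a),\quad Z=\operatorname{span}(z,g),\quad f=\mathcal C(a)^Tx/\kappa_0,\quad\lambda_k^2=1+\hat f_k,$$
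and with $\Sigma=I$, $w_j=z_j$ and $\rho=1$. Here $\hat f_k=|\hat a_k|^2/\kappa_0$, so the hypotheses hold and $\|\mathcal C(a)\Lambda^{-1}\|\le\sqrt{\kappa_0}$.

The vector $w=(z-T^Tx)/\kappa_0$ lies in $Z$. It satisfies $\langle w,z\rangle=1$ and, as in (11), $\|w\|^2\le2/\kappa_0$. By Lemma 5.3,
$$W:=\sum_j\langle w,z_j\rangle W_j=e_0w^T+\Psi(N(w))\in\mathcal Y,\qquad[N(w)]\le2\varepsilon/\sqrt{\kappa_0}.$$
Set $Y_0=T+\mathcal C(a)W$. Then $Y_0z=x$, and
$$v:=(z-Y_0^Tx)/\kappa_0=-\Psi(N(w))^Tf$$
lies in $Z^\perp$ and has norm at most $4[N(w)]\le1/\sqrt{\kappa_0}$.

With $H$ from Lemma 5.4, the matrix $Y=Y_0+\mathcal C(a)H\in\mathcal Y$ satisfies $Yz=x$ and $Y^Tx=z$. It has the form
$$Y=T+E+a(w+v')^T,\qquad E=\mathcal C(a)\Psi\big(N(w)+X\big),\qquad\|E\|\le12\varepsilon.$$
We have $Eg=0$ because $g\in Z$, and $u^TE=0$ because $\hat a_0=0$. Hence $\|T+E\|=\max(|\tau|,\|E\|)<1$, and Lemma 5.1(b) applies. The failure probability is at most $5e^{-L}\le1/n$. ∎

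It remains to evaluate $\|\Pi_Vz\|^2$ for random masks. Put
$$\varphi(m)=q\,\frac m{m+1}+(1-q)\frac mn,\qquad\psi(m)=\frac1m+\frac mn .$$
The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability as $n\to\infty$.

**Lemma 5.6** *Fix $\alpha>0$. For $1\le m\le(1-\alpha)n$ on-off masks,*
$$\|\Pi_Vz\|^2=\varphi(m)+o_{\mathbb P}(\psi(m)).$$

*Proof.* We estimate the terms of (6) with $\zeta=z$, so that $\gamma^2=q$ and $\|\zeta'\|^2=1-q$.

Let $\tilde V_i$ be the span of $u$ and all $\sigma^j$ with $j\ne i$. Its codimension is at least $\alpha n$. The Hanson–Wright inequality gives $\operatorname{dist}(\sigma^i,\tilde V_i)^2\ge\alpha n/2$ except with probability $2e^{-c\alpha n}$. Outside an event of exponentially small probability, it follows that $\dim\tilde V=m+1$. Then $\eta>0$, and (6) applies.

Let $U=\|\Pi_{\tilde V}\zeta'\|^2$. The law of $\tilde V$ is invariant under coordinate permutations, so $\mathbb E\Pi_{\tilde V}$ acts as a scalar on $u^\perp$. Taking traces gives
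$$\mathbb EU=(1-q)\frac{\mathbb E\dim\tilde V-1}{n-1}=(1+o(1))(1-q)\frac mn.$$
Omitting $\sigma^i$ decreases $U$ by
$$\frac{\langle\sigma^i,\zeta'-\Pi_{\tilde V_i}\zeta'\rangle^2}{\operatorname{dist}(\sigma^i,\tilde V_i)^2}\in[0,1],$$
interpreted as zero if the denominator vanishes. The numerator has second moment at most $3$, so the ratio has second moment $O(n^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}U=O(m/n^2)$. Since $\sqrt m/n\le n^{-1/4}\psi(m)$, we obtain
$$U=(1-q)m/n+o_{\mathbb P}(\psi(m)).$$

Averaging the masks shows that $\eta\le n^{-1}\|m^{-1}\sum_i\sigma^i\|^2$, so $\eta=O_{\mathbb P}(1/m)$. If $m>n^{2/3}$, both $\eta$ and $1/(m+1)$ are $o_{\mathbb P}(\psi(m))$. If $m\le n^{2/3}$, then $\|A^TA/n-I\|\to0$ in probability, and we use (5). In both cases,
$$\eta=1/(m+1)+o_{\mathbb P}(\psi(m)).$$

Finally, set $h=0$ when $\eta=0$. Permutation invariance gives $\mathbb E(h^T\zeta')^2\le1/(n-1)=o(\psi(m))$. The last square in (6) is therefore $q/(m+1)+o_{\mathbb P}(\psi(m))$. Substituting these estimates in (6) proves the lemma. ∎

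We can now prove Theorem 3.3. The function $\varphi$ is increasing, and $\varphi(m)\ge m/n$ for $m\le n-1$. Hence $m_*\le pn$ for large $n$. It suffices to treat small $\delta$, so Lemma 5.6 applies to all $m\le\lceil(1+\delta)m_*\rceil$. We have
$$\varphi(m)-p=(m-m_*)\left(\frac q{(m+1)(m_*+1)}+\frac{1-q}n\right).$$
Suppose that $1\le m\le(1-\delta)m_*$ or that $m=\lceil(1+\delta)m_*\rceil$. Then $|m-m_*|\ge\frac\delta2\max(m,m_*)$, so $|\varphi(m)-p|$ is at least a fixed positive multiple of $\psi(m)$.

In the first case, Lemma 5.6 gives $\|\Pi_Vz\|^2<p$ with probability tending to one, and (3) rules out success. In the second case, it gives $\|\Pi_Vz\|^2>p$ with probability tending to one. Conditioning on these masks and applying Lemma 5.5 to the remaining ones completes the proof. ∎
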